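# Fresh Random Partitions Make Parallel Block Minimization Polylogarithmic in the Condition Number for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel block minimization (PBM) trains a kernel machine on $k$ workers by dividing the dual variables into $k$ blocks. Hsieh, Si and Dhillon observed that the choice of blocks matters, and they recommended k-means. In this paper, we ask how far this choice can reduce the dependence of the number of rounds on the condition number $\chi$. We show that if the blocks are redrawn uniformly at random in every round, then $k^{O(1)}(\log\chi)^{O(1)}\log(1/\epsilon)$ rounds suffice for every Matérn kernel in fixed dimension. The bound holds for all data sets and all separable convex terms, including the box constraints of the SVM. In contrast, on equally spaced points PBM can need $\chi^{\Omega(1)}$ rounds with any fixed partition. Finite smoothness is essential: for the Gaussian kernel, random partitions with step sizes at most one can need $\chi^{\Omega(1)}$ rounds, even on the line.

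## 1 Introduction

Kernel SVM, kernel logistic regression and kernel ridge regression lead to dense optimization problems that are often badly conditioned. The PBM method of Hsieh, Si and Dhillon [1] solves them on $k$ workers. In each round, every worker minimizes over its own block of dual variables, and a line search combines the results.

The experiments in [1] show that a k-means partition converges much faster than a fixed random one. The convergence theorem in [1], however, sees the partition only through the number and size of its blocks, and its rate deteriorates with the conditioning. This raises a question. *Can the choice of blocks remove the polynomial dependence on the condition number?*

We show that it can, and that the blocks need not depend on the data at all. Our contributions are as follows.

1. For every Matérn kernel in fixed dimension, PBM with a fresh uniform partition in each round needs a number of rounds polynomial in $k$ and $\log\chi$. We make no assumption on the positions of the points and allow any separable convex term.
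2. The same bound holds with $\chi$ replaced by the inverse distance between the two closest distinct points. This version is independent of the sample size and the regularization, and it allows singular kernel matrices.
3. We give three lower bounds. No fixed partition achieves such a rate, the exponent of $k$ must grow with the smoothness and (for smooth kernels) with the dimension, and the result fails for the Gaussian kernel.

Section 2 reviews earlier work. Sections 3 and 4 describe the problem and the algorithm. Section 5 proves the rate, Section 6 proves the lower bounds, and Section 7 concludes. The main combinatorial lemma is proved in Section 8.

## 2 Related Work

**Rates from error bounds.** Linear convergence for the SVM dual is usually derived from an error bound [1, 2]. Gladin and Ibodova [3] recently obtained sharper instance-specific rates for cyclic coordinate descent. These rates depend polynomially on an error-bound or growth constant of the instance.

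**Repartitioning.** Redrawing the partition in each round was proposed by Ioannou et al. [4]. Mendler-Dünner and Lucchi [5] showed that, for quadratics, the rate is governed by $\lambda_{\min}(\mathbb E[\bar Q^{-1}]Q)$, where $\bar Q$ is the block-diagonal part of the Hessian $Q$. They evaluated this quantity for special correlation patterns. Tu et al. [6] gave matrices on which fresh blocks greatly outperform fixed ones in block Gauss–Seidel. These are the closest earlier results. Neither paper gives a bound for kernel matrices on arbitrary data that is better than polynomial in $\chi$.

**Block methods for kernel regression.** The rate of Tu et al. [7] for uniform blocks is polynomial in $\chi$. Determinantal sampling [8], Hadamard preprocessing [9] and leverage score sampling [10] replace $\chi$ by a condition number of the tail of the spectrum. This gives condition-free rates for quadratics when the blocks exceed the effective dimension. It does not help on all data. If the points form isolated close pairs, half of the eigenvalues have order $1$ and half have order $1/\chi$. The tail condition number for blocks of size $n/3$ is then still of order $\chi$.

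**Geometric solvers.** For homogeneously spaced points in fixed dimension, kernel linear systems can be solved in near-linear time by using the geometry [11]. Our subject is the round complexity of a method that ignores the geometry and handles constraints.

**Sources of the proof.** Deriving a rate from a stable decomposition that respects the constraints is standard in subspace correction [12]. Our decomposition is inspired by the finiteness principles of Whitney extension theory [13–17]. The splitting step in Section 8.2 is a dual relative of the tree and Helly arguments of Bierstone and Milman [14] and Shvartsman [15]. When all cubes coincide, Lemma 1 is dual to Lipschitz selection on a tree, where Fefferman and Shvartsman [17] incur no loss in the depth. We do not use these theorems.

**What is new.** The algorithm combines [1] and [4]; our contribution is its analysis. To our knowledge, it is the first bound for uniformly sampled blocks that is polylogarithmic in $\chi$ for Matérn kernels of every smoothness on arbitrary data, even for ridge regression.

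## 3 Problem Setup

Given $x_1,\dots,x_n\in\mathbb R^d$, not all equal, we consider

$$\min_{\alpha\in\mathbb R^n}\ f(\alpha)=\tfrac12\alpha^TQ\alpha+\sum_i g_i(\alpha_i),\qquad Q=K+\mu I,\quad K_{ij}=\kappa(x_i-x_j).\tag{1}$$

Here $\mu\ge0$, and each $g_i:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. We assume that a minimizer $\alpha^*$ exists and write $f^*=f(\alpha^*)$. The bandwidth is absorbed into the points, and the signs of the labels are absorbed into $\alpha$.

As in [1], there is no bias term. The SVM dual with penalty $\Gamma$ has $\mu=0$, and $g_i(a)=-y_ia$ on $0\le y_ia\le\Gamma$ and $\infty$ elsewhere. Ridge regression has $\mu>0$ and linear $g_i$. Logistic regression and support vector regression also have the form (1).

Let $\chi=\lambda_{\max}(Q)/\lambda_{\min}(Q)\in[1,\infty]$, let $h$ be the smallest nonzero distance between data points, and put

$$R=\min\{\chi,\,1/h\}.$$

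We write $\|u\|_Q^2=u^TQu$, and similarly for $K$. For a function $F$ on $\mathbb R^d$, we write $\langle u,F\rangle=\sum_iu_iF(x_i)$.

## 4 Proposed Algorithm

### 4.1 Solving the Subproblems

Let $\alpha$ be the current iterate. For $S\subseteq\{1,\dots,n\}$, define the best available decrease

$$G(S)=f(\alpha)-\inf\{f(\alpha+\delta):\operatorname{supp}\delta\subseteq S\}.\tag{2}$$

Worker $r$ receives a block $S_r$ and returns an approximate minimizer $\delta_r$ for $S=S_r$. Besides the $g_i$, it needs only $Q_{S_r,S_r}$, $\alpha_{S_r}$ and $(Q\alpha)_{S_r}$.

### 4.2 Line Search

Put $\delta=\sum_r\delta_r$. We allow any step size $\beta$ with

$$f(\alpha+\beta\delta)\le f(\alpha+\delta/k).\tag{3}$$

This covers $\beta=1/k$, exact line search, and the safeguarded Armijo rule of [1].

### 4.3 Variable Partitioning

The only change from [1] is in the first step below.

> **Algorithm 1.** Start from $\alpha_0$ with $f(\alpha_0)<\infty$. For $t=0,1,\dots$:
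> 1. Assign each index independently to a uniformly random worker, giving $S_1,\dots,S_k$.
> 2. Compute $\delta_1,\dots,\delta_k$ in parallel.
> 3. Share $\delta$ and $Q\delta$, and choose $\beta$ satisfying (3).
> 4. Set $\alpha_{t+1}=\alpha_t+\beta\delta$ and update $Q\alpha$.

**Cost per round.** Suppose that every worker stores the points and a common random seed. A round then needs a constant number of collective operations on vectors of length $n$, apart from the line search. Each worker uses $O(n^2/k)$ kernel entries in expectation. These entries change from round to round, so a kernel cache is less useful than in [1].

## 5 Convergence Analysis

We begin with the assumption on the kernel.

**Definition 1.** An even continuous function $\kappa$ with $\kappa(0)=1$ is a *Sobolev kernel of smoothness* $\nu>0$ if its Fourier transform lies between two positive multiples of $(1+|\omega|^2)^{-s}$, where $s=\nu+d/2$.

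The Matérn kernel of order $\nu$ is an example, and $\nu=1/2$ gives the Laplace kernel $e^{-\|x\|_2}$. The reproducing kernel Hilbert space of a Sobolev kernel is $H^s(\mathbb R^d)$, with an equivalent norm [18]. Hence

$$\|u\|_K\asymp\sup\{\langle u,F\rangle:\|F\|_{H^s}\le1\}.\tag{4}$$

In Sections 5 and 6, the constants $c,C>0$ may change from line to line. They depend only on $\kappa$ and on auxiliary exponents that we fix.

Next is the condition on inexact solvers from [1].

**Definition 2.** A subproblem solver is *$\eta$-accurate*, with $0\le\eta<1$, if $\mathbb E[f(\alpha)-f(\alpha+\delta_r)\mid\alpha,S_r]\ge(1-\eta)G(S_r)$.

Our main tool concerns polynomial moments on a tree. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $m$, and let $D=\dim\mathcal P$.

**Definition 3.** A *cube tree* is a finite rooted tree with the following data. Each internal node $\tau$ has a nondegenerate axis-parallel cube $B_\tau$, contained in the cube of its parent. Each leaf $\ell$ has a linear functional $v_\ell$ on $\mathcal P$. For weights $w$ on the leaves and a functional $v$, put

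$$M_\tau(w)=\sum_{\ell\text{ below }\tau}w_\ell v_\ell,\qquad |v|_\tau=\sup\{v(P):P\in\mathcal P,\ \|P\|_{L^\infty(B_\tau)}\le1\}.$$

**Lemma 1.** *There are $N$ and $p_0$, depending only on $d$ and $m$, with the following property. Suppose every root-to-leaf path of a cube tree has at most $J$ internal nodes. Then every $w\ge0$ is a finite sum of vectors $w^\iota\ge0$, each with at most $N$ nonzero entries, such that*

$$\sum_\iota|M_\tau(w^\iota)|_\tau\le(2J)^{p_0}\,|M_\tau(w)|_\tau\quad\text{for every internal node }\tau .$$

Thus groups of bounded size reproduce the cancellation in $w$ at all nodes at once. The proof is in Section 8. We can now state the rate.

**Theorem 1.** *Let $\kappa$ be a Sobolev kernel on $\mathbb R^d$. There are $N,p$ depending only on $d,\nu$, and $c>0$ depending only on $\kappa$, such that the following holds. For every instance of (1), every $k$ and every $\eta$-accurate solver, Algorithm 1 satisfies*

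$$\mathbb Ef(\alpha_{t+1})-f^*\le\bigl(1-(1-\eta)\rho\bigr)\bigl(\mathbb Ef(\alpha_t)-f^*\bigr),\qquad \rho=\frac{c}{k^{N}\log^{p}(2+R)}.$$

*Proof.* Fix $\alpha=\alpha_t$, and put $u=\alpha^*-\alpha$ and $\theta=1/k$. Let $S$ contain each index independently with probability $\theta$. Every block $S_r$ has this distribution. We will construct a good update supported on $S$.

Put $m=\lceil s\rceil-1$ and $r_j=2^{-j}$. Let $J$ be the least positive integer for which

$$6\sqrt d\,r_J<h\qquad\text{or}\qquad r_J^{2\nu}\le1/\chi.\tag{5}$$

Then $J\le C\log(2+R)$.

**Step 1: the trees.** Fix a smooth $\phi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. A *cell* of level $j\in\{1,\dots,J\}$ is a pair $q=(j,z)$ with $z\in r_j\mathbb Z^d$. Put

$$r_q=r_j,\qquad \phi_q(x)=\phi\bigl((x-z)/r_j\bigr),\qquad B_q=z+[-3r_j,3r_j]^d.$$

The cubes of one level have bounded overlap. If $q$ has level $j$, $q'$ has level $j-1$, and $\phi_q\phi_{q'}\not\equiv0$, then $B_q\subseteq B_{q'}$.

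We form a finite collection of cube trees as follows.

- The internal nodes are the sequences $\tau=(q_1,\dots,q_j)$, with $q_l$ of level $l$, for which $\phi_\tau=\phi_{q_1}\cdots\phi_{q_j}$ is nonzero at some data point.
- The parent of $\tau$ omits its last cell, and $B_\tau=B_{q_j}$. We write $\tau\to q$ if the last cell is $q$.
- A node $\tau$ of length $J$ has a leaf $(\tau,i)$ for each $i$ with $\phi_\tau(x_i)>0$. Its functional is $P\mapsto u_i\phi_\tau(x_i)P(x_i)$.

Each level is a partition of unity, so $M_\tau(\mathbf 1)(P)=\langle u,\phi_\tau P\rangle$ at every internal node.

**Step 2: the moments of $u$.** For a cell $q$ of level $j$, define

$$\|\psi\|_q=\sum_{|\gamma|\le m+1}\frac{r_j^{|\gamma|}}{\gamma!}\|\partial^\gamma\psi\|_{L^\infty(B_q)},\qquad a_q=\sup\{\langle u,\psi\rangle:\psi\in C_c^\infty(B_q),\ \|\psi\|_q\le1\}.$$

By Leibniz's rule, $\|\cdot\|_q$ is submultiplicative. If $P\in\mathcal P$ and $\|P\|_{L^\infty(B_q)}\le1$, then $\|\phi_qP\|_q\le C$.

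For $l<j$, at most $C$ functions $\phi_{q'}$ of level $l$ are nonzero on $B_q$. Their values at the center of $B_q$ sum to one, and their derivatives of order $|\gamma|$ are at most $C2^{l|\gamma|}$. Hence $\sum_{q'\text{ of level }l}\|\phi_{q'}\|_q\le1+C2^{l-j}$. It follows that

$$\sum_{\tau\to q}|M_\tau(\mathbf 1)|_\tau\le Ca_q\prod_{l<j}(1+C2^{l-j})\le Ca_q.\tag{6}$$

Choose admissible $\psi_q$ with $\langle u,\psi_q\rangle\ge a_q/2$, and let $F=\sum_q a_q\psi_q$, summed over level $j$. Bounded overlap gives $\|F\|_{H^l}^2\le Cr_j^{d-2l}\sum_q a_q^2$ for $l=0$ and $l=m+1$. Hölder's inequality on the Fourier side extends this to $l=s$. Since $\langle u,F\rangle\ge\frac12\sum_q a_q^2$, (4) gives

$$r_j^{2\nu}\sum_{q\text{ of level }j}a_q^2\le C\|u\|_K^2.\tag{7}$$

**Step 3: a random update.** Apply Lemma 1 to $\mathbf 1$ in each tree, and put $A=(2J)^{p_0}$. Let $T_\iota$ be the set of data indices occurring in the support of $w^\iota$, so $|T_\iota|\le N$. Define

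$$\xi_\iota=\theta^{N-|T_\iota|}\,1\{T_\iota\subseteq S\},\qquad w=\sum_\iota\xi_\iota w^\iota,\qquad \lambda_i=\sum_\tau w_{(\tau,i)}\phi_\tau(x_i),\qquad \Delta_i=\lambda_iu_i.$$

We have $0\le\xi_\iota\le1$ and $\mathbb E\xi_\iota=\theta^N$. Therefore $\Delta$ is supported on $S$, and

$$0\le\lambda_i\le1,\qquad \mathbb E\lambda_i=\theta^N,\qquad \mathbb E\|\Delta\|_2^2\le\theta^N\|u\|_2^2.\tag{8}$$

Let $b_q=\sum_{\tau\to q}|M_\tau(w)|_\tau$. By the triangle inequality, $b_q\le\sum_\iota\xi_\iota\sum_{\tau\to q}|M_\tau(w^\iota)|_\tau$. Lemma 1 and (6) give $b_q\le CAa_q$ always, and $\mathbb Eb_q\le C\theta^NAa_q$. Thus $\mathbb Eb_q^2\le C\theta^NA^2a_q^2$. Summing (7) over the levels yields

$$\mathbb E\sum_qr_q^{2\nu}b_q^2\le C\theta^NA^2J\,\|u\|_K^2.\tag{9}$$

**Step 4: the norm of the update.** Let $\|F\|_{H^s}\le1$. We use the Bramble–Hilbert lemma, valid also for fractional orders [19], together with the Sobolev embedding and scaling. They give $P_q\in\mathcal P$ with

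$$e_q:=\|F-P_q\|_{L^\infty(B_q)}\le Cr_q^{\nu}\,|F|_{H^s(B_q)},$$

where $|\cdot|_{H^s}$ is the top-order seminorm. By bounded overlap, the $e_q^2$ of level $j$ sum to at most $Cr_j^{2\nu}$.

At level $1$, put $e_q'=\|P_q\|_{L^\infty(B_q)}\le C\|F\|_{H^s(B_q)}$. At level $j>1$, let $e_q'$ be the maximum of $\|P_q-P_{q'}\|_{L^\infty(B_q)}$ over the cells $q'$ of level $j-1$ with $B_q\subseteq B_{q'}$. Each such norm is at most $e_q+e_{q'}$. So the $(e_q')^2$ of level $j$ also sum to at most $Cr_j^{2\nu}$.

At a leaf $(\tau,i)$ with $\tau=(q_1,\dots,q_J)$, expand

$$F=P_{q_1}+\sum_{j=2}^J(P_{q_j}-P_{q_{j-1}})+(F-P_{q_J}).$$

Evaluate at $x_i$, multiply by $w_{(\tau,i)}u_i\phi_\tau(x_i)$, and sum over the leaves. Grouping the polynomial terms by nodes gives

$$\langle\Delta,F\rangle\le\sum_qe_q'b_q+|E|,\qquad E=\sum_{(\tau,i)}w_{(\tau,i)}u_i\phi_\tau(x_i)\,(F-P_{q_J})(x_i).$$

By Cauchy–Schwarz, $(\sum_qe_q'b_q)^2\le CJ\sum_qr_q^{2\nu}b_q^2$. We bound $E$ according to the two cases of (5).

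- *Suppose $6\sqrt d\,r_J<h$.* Each cube of level $J$ contains at most one distinct data point. A node $\tau\to q$ of length $J$ then contributes at most $e_q|M_\tau(w)(1)|\le e_q|M_\tau(w)|_\tau$ to $|E|$. Hence $E^2\le C\sum_qr_q^{2\nu}b_q^2$.
- *Suppose $r_J^{2\nu}\le1/\chi$.* Let $n_0$ be the largest number of indices $i$ with $x_i$ in one cube of side $3$. Since $\kappa\ge1/2$ near the origin, testing $K$ on the indicator vector of a small cube gives $n_0\le C\lambda_{\max}(Q)$. Hence
$$E^2\le\Bigl(\sum_{q\text{ of level }J}e_q\sum_{x_i\in B_q}|\Delta_i|\Bigr)^2\le Cr_J^{2\nu}n_0\|\Delta\|_2^2\le C\lambda_{\min}(Q)\|\Delta\|_2^2.$$

These bounds do not depend on $F$. By (4) and $\mu\le\lambda_{\min}(Q)$,

$$\|\Delta\|_Q^2\le CJ\sum_qr_q^{2\nu}b_q^2+C\lambda_{\min}(Q)\|\Delta\|_2^2.$$

Now (8) and (9) give

$$\mathbb E\|\Delta\|_Q^2\le A'\theta^N\|u\|_Q^2,\qquad A'=CA^2J^2\ge1.\tag{10}$$

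**Step 5: descent.** Put $\rho'=\theta^N/A'$. Since $0\le\lambda_i/A'\le1$, convexity gives

$$g_i(\alpha_i+\Delta_i/A')-g_i(\alpha_i)\le(\lambda_i/A')\bigl(g_i(\alpha_i^*)-g_i(\alpha_i)\bigr).$$

Together with (8) and (10), this shows

$$\mathbb Ef(\alpha+\Delta/A')-f(\alpha)\le\rho'\Bigl[\alpha^TQu+\tfrac12\|u\|_Q^2+\sum_i\bigl(g_i(\alpha_i^*)-g_i(\alpha_i)\bigr)\Bigr]=-\rho'\bigl(f(\alpha)-f^*\bigr).$$

With $p=2p_0+2$ and $c$ small enough, we have $\rho'\ge\rho$. Therefore

$$\mathbb E\,G(S)\ge\rho\,\bigl(f(\alpha)-f^*\bigr).\tag{11}$$

Finally, as in [1], condition (3) and convexity give $f(\alpha_{t+1})\le\frac1k\sum_rf(\alpha+\delta_r)$. Definition 2 and (11) complete the proof. ∎

If $\mu>0$, then $\chi\le1+n/\mu$. So for fixed $k$ and $\eta$ and any $\mu\ge n^{-O(1)}$, the number of rounds is polylogarithmic in $n$ on every data set. Inequality (11) also gives the same rate for sequential block coordinate descent with blocks drawn like $S$. For quadratics, it bounds the quantity studied in [5].

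**Corollary 1.** *Let $Q\succ0$, and let $\bar Q$ be its block-diagonal part for the random partition. Then $k\rho\,Q^{-1}\preceq\mathbb E[\bar Q^{-1}]\preceq k\,Q^{-1}$.*

*Proof.* Take $g_i(a)=-y_ia$ with $y\in\mathbb R^n$ arbitrary, and $\alpha=0$. Then $\sum_rG(S_r)=\frac12y^T\bar Q^{-1}y$ and $f(0)-f^*=\frac12y^TQ^{-1}y$. Apply (11) and $G(S_r)\le f(0)-f^*$. ∎

## 6 Lower Bounds

In this section $\mu=0$, the $g_i$ are linear, $\alpha_0=0$, and the subproblems are solved exactly. Unless stated otherwise, the step sizes satisfy (3) and lie in $[0,1]$, as for the Armijo rule. By the *gap* we mean $f(\alpha_t)-f^*$.

**Theorem 2.**

*(a) Fixed partitions. Let $\kappa$ be a Sobolev kernel, fix $0<\nu'<\min\{\nu,1\}$, and let $x_i=(i/n,0,\dots,0)$ with $n$ large. For every fixed partition with at least two nonempty blocks, some linear term forces at least $cn^{2\nu'}\log(1/\epsilon)$ rounds to reduce the gap by the factor $\epsilon$. This also holds for exact line search. On these points, $\chi\le Cn^{1+2\nu}$.*

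*(b) The exponent of $k$. Let $\kappa$ be a Sobolev kernel, $m'=\lceil\nu\rceil-1$ and $D'=\binom{d+m'}{d}$. For each $k\ge2$, there is an instance with $R\le k^C$ on which Algorithm 1, with probability at least $1/2$, retains a quarter of its gap after $\lfloor k^{D'}/2\rfloor$ rounds. Hence $N\ge D'$ in Theorem 1.*

*(c) The Gaussian kernel. Let $\kappa(x)=e^{-x^2/2}$ on $\mathbb R$ and $k\ge2$. There are instances with arbitrarily large $\chi$ on which Algorithm 1, with probability at least $1/2$, retains a quarter of its gap after $\lfloor\chi^c/(2k)\rfloor$ rounds.*

*Proof.* Put $u_t=\alpha^*-\alpha_t$, so that the gap is $\frac12\|u_t\|_K^2$. The choice of linear term lets us prescribe $u_0$.

(a) Let $\bar K$ be the block-diagonal part of $K$. Then $u_{t+1}=(I-\beta_t\bar K^{-1}K)u_t$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\bar K^{-1}K$. Testing on a coordinate vector gives $\lambda_+\ge1$.

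Some adjacent indices $i,i+1$ lie in different blocks. The difference $v$ of their coordinate vectors has $v^T\bar Kv=2$. By (4) and the embedding $H^s\subset C^{\nu'}$, it has $\|v\|_K\le Cn^{-\nu'}$. Thus $\lambda_-\le Cn^{-2\nu'}$.

If $u_0$ is an eigenvector for $\lambda_-$, each round multiplies the gap by at least $(1-\lambda_-)^2$. With exact line search, the method is preconditioned steepest descent. From a suitable combination of the two extreme eigenvectors, it multiplies the gap by exactly $\bigl(\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\bigr)^2$ in every round [20]. Both claims follow.

Finally, (7) at a level where $r_j$ is a small multiple of $1/n$ gives $\lambda_{\min}(K)\ge cn^{-2\nu}$. Also $\lambda_{\max}(K)\le n$.

For (b) and (c), let $u_0$ be an eigenvector for $\lambda=\lambda_{\min}(K)$, with $\|u_0\|_K=1$. Let $\Pi_S$ be the $K$-orthogonal projection onto the vectors supported on $S$. Then

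$$\|\Pi_Su_0\|_K^2=\lambda^2(u_0)_S^TK_{S,S}^{-1}(u_0)_S\le\lambda/\lambda_{\min}(K_{S,S}).$$

Suppose the right side is at most $\vartheta^2$ for every nonempty block of the first $T$ rounds. We have $u_{t+1}=u_t-\beta_t\sum_r\Pi_{S_r}u_t$, and $\|u_t\|_K\le1$ by (3). So $u_0^TKu_t$ falls by at most $k\vartheta$ per round, and

$$\|u_T\|_K\ge1-Tk\vartheta.\tag{12}$$

(b) Take $D'+1$ points such that any $D'$ of them are unisolvent for polynomials of degree at most $m'$. Scale them by a small $\varepsilon$, and fix $\nu'\in(m',\nu)$.

Some Euclidean unit vector annihilates these polynomials. Taylor's formula and $H^s\subset C^{\nu'}$ then give $\lambda\le C\varepsilon^{2\nu'}$. On a proper subset $S$, Lagrange polynomials multiplied by a fixed cutoff have $H^s$ norm at most $C\varepsilon^{-m'}$. Hence $\lambda_{\min}(K_{S,S})\ge c\varepsilon^{2m'}$, and we may take $\vartheta=C\varepsilon^{\nu'-m'}$.

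A round puts all points in one block with probability $k^{-D'}$. So with probability at least $1/2$, all blocks are proper for $T=\lfloor k^{D'}/2\rfloor$ rounds. Taking $\varepsilon=k^{-C}$ makes the right side of (12) at least $1/2$.

(c) Let $x_i=\varepsilon i/\sqrt n$ with $\varepsilon\le1$. Test $K$ on the coefficients of the $(n-1)$-st finite difference. With $\omega$ standard normal,

$$\lambda\le\mathbb E\bigl|1-e^{\mathrm i\omega\varepsilon/\sqrt n}\bigr|^{2(n-1)}\le(2\varepsilon^2)^{n-1}.$$

In the Gaussian reproducing kernel Hilbert space, $e^{-x^2/2}\sum_l a_lx^l$ has squared norm $\sum_l l!\,a_l^2$. On polynomials of degree below $n$, multiplication by $x-x_j$ increases this norm by a factor of at most $2\sqrt n$.

Let $|S|=l+1$. The denominator of each Lagrange polynomial of $S$ has absolute value at least $(\varepsilon/\sqrt n)^l\,l!/2^l$. That polynomial times $e^{-x^2/2}$ therefore has norm at most $(4/\varepsilon)^ln^l/l!\le(4/\varepsilon)^le^n$. Its value at its own node is at least $e^{-n/2}$. Hence

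$$\lambda_{\min}(K_{S,S})\ge C^{-n}\varepsilon^{2(|S|-1)}.$$

For a small absolute constant $\varepsilon$, we may thus take $\vartheta=2^{-n}$ whenever $|S|\le3n/4$. The same estimates give $2^{n-1}\le\chi\le C^n$.

By Hoeffding's inequality, a round contains a block larger than $3n/4$ with probability at most $ke^{-n/8}$. Now apply (12) with $T\le e^{n/8}/(2k)$. ∎

## 7 Conclusion

For Matérn kernels in fixed dimension, redrawing a uniform partition in each round reduces the worst-case round complexity of PBM from polynomial to polylogarithmic in the condition number. No fixed partition achieves this, including the one from k-means.

The result concerns communication rounds, and it does not bound the cost of solving the subproblems. Our exponents $N$ and $p$ are towers of exponentials of height about $s$, so the theorem does not predict running times. We have not determined the best exponent of $k$, or whether the logarithmic factor is necessary.

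## References

[1] C.-J. Hsieh, S. Si, I. S. Dhillon. Communication-efficient parallel block minimization for kernel machines. arXiv:1608.02010, 2016.

[2] P.-W. Wang, C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *JMLR* 15, 2014.

[3] E. Gladin, E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

[4] N. Ioannou, C. Mendler-Dünner, T. Parnell. SySCD: A system-aware parallel coordinate descent algorithm. *NeurIPS*, 2019.

[5] C. Mendler-Dünner, A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. *ICML*, 2020.

[6] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.

[7] S. Tu, R. Roelofs, S. Venkataraman, B. Recht. Large scale kernel learning using block coordinate descent. arXiv:1602.05310, 2016.

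[8] M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[9] M. Dereziński, J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.

[10] P. Rathore, Z. Frangella, J. Yang, M. Dereziński, M. Udell. Have ASkotch: A neat solution for large-scale kernel ridge regression. arXiv:2407.10070.

[11] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.

[12] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.* 93, 2003.

[13] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.

[14] E. Bierstone, P. Milman. $C^m$-norms on finite sets and $C^m$ extension criteria. *Duke Math. J.* 137, 2007.

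[15] P. Shvartsman. The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces. *Trans. AMS* 360, 2008.

[16] C. Fefferman, A. Israel, G. K. Luli. Finiteness principles for smooth selection. *GAFA* 26, 2016.

[17] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA* 28, 2018.

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[19] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[20] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.

## 8 Proof of Lemma 1

We first show that a weight vector with large support splits into two of smaller support, at the cost of a constant factor. We then arrange the splittings so that each node pays this factor only $O(\log J)$ times. Constants in this section depend only on $d$ and $m$.

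### 8.1 Selecting Nodes on a Path

Let $0<r_1\le\dots\le r_T$ and $h_1,\dots,h_T\ge0$ be arbitrary, and put $H_a(j)=r_j^ah_j$. Suppose $\{1,\dots,T\}$ is divided into intervals, called *runs*. Call a set $X$ of indices

- *spread* if its elements lie in distinct runs;
- *$a$-rising* if $H_a(i)\le H_a(j)$ whenever $i\in X$ and $i\le j\le\max X$;
- *$a$-falling* if $H_a(i)\le H_a(j)$ whenever $i\in X$ and $\min X\le j\le i$.

Here $j$ need not belong to $X$. All three properties pass to subsets. Since $r_j$ is nondecreasing, an $a$-rising set is $(a+1)$-rising, and an $a$-falling set is $(a-1)$-falling.

**Lemma 2.** *For all $m\ge0$ and $\sigma\ge1$ there is $L(m,\sigma)$ with the following property. If there are at least $L(m,\sigma)$ runs, then some spread set of size $\sigma$ is, for each $a\in\{0,\dots,m\}$, either $a$-rising or $a$-falling.*

*Proof.* First consider a single exponent $a$, and suppose there are at least $4^\sigma$ runs. Select a minimizer of $H_a$, delete its run, and repeat on the side that has more runs. This selects at least $2\sigma$ indices in distinct runs.

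Each selected index minimizes $H_a$ on an interval containing all later selections, and those lie all to its right or all to its left. The indices of the first kind form an $a$-rising set, and those of the second kind form an $a$-falling set. One of these sets has at least $\sigma$ elements. In particular, $L(0,\sigma)=4^\sigma$ works.

For $m\ge1$, put $L(m,\sigma)=L(m-1,4^{3\sigma})$. Let $Y$ be a set of size $4^{3\sigma}$ supplied by induction. If $Y$ is $(m-1)$-rising, it is $m$-rising and we are done. So assume that $Y$ is $(m-1)$-falling.

Restrict to $[\min Y,\max Y]$, and merge adjacent runs so that each new run contains exactly one element of $Y$. The first paragraph gives $X=\{i_1<\dots<i_{3\sigma}\}$, spread for the new runs, which is $m$-rising or $m$-falling. If it is $m$-falling, it is $a$-falling for all $a\le m$ and we are done. So assume that $X$ is $m$-rising.

For $l=1,\dots,\sigma$, let $y_l$ be the element of $Y$ in the run of $i_{3l-1}$. Let $z_l$ minimize $H_m$ on $[y_l,i_{3l}]$. Since $i_{3l-2}<z_l\le i_{3l}$, the set $Z=\{z_1,\dots,z_\sigma\}$ is spread.

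*The set $Z$ is $m$-rising.* For $z_l\le j\le i_{3l}$, use the choice of $z_l$. For $i_{3l}\le j\le\max Z$, we have $H_m(z_l)\le H_m(i_{3l})\le H_m(j)$.

*The set $Z$ is $(m-1)$-falling.* For $y_l\le j\le z_l$, the inequalities $H_m(z_l)\le H_m(j)$ and $r_j\le r_{z_l}$ give $H_{m-1}(z_l)\le H_{m-1}(j)$. For $\min Z\le j\le y_l$, we have $H_{m-1}(z_l)\le H_{m-1}(y_l)\le H_{m-1}(j)$.

Hence $Z$ is also $a$-falling for every $a<m$. ∎

### 8.2 Splitting a Vector of Large Support

Put $L=L(m,D+2)$ and $N=(D+1)^L$.

**Lemma 3.** *There is $C_0\ge1$ with the following property. In any cube tree, every $w\ge0$ with more than $N$ nonzero entries is a sum $w'+w''$ of nonnegative vectors with strictly smaller supports, such that at every internal node*

$$|M_\tau(w')|_\tau+|M_\tau(w'')|_\tau\le C_0|M_\tau(w)|_\tau .$$

*Proof.* Delete the leaves outside the support and the nodes left without leaves. Absorbing $w_\ell$ into $v_\ell$, we may assume $w=\mathbf 1$. It suffices to find real weights $\zeta$ with

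$$\max\zeta-\min\zeta\ge1,\qquad \|\zeta\|_\infty\le C,\qquad |M_\tau(\zeta)|_\tau\le C|M_\tau(\mathbf 1)|_\tau\ \text{ for all internal }\tau.\tag{13}$$

Indeed, $w'=(\zeta-\min\zeta)/(\max\zeta-\min\zeta)$ and $w''=\mathbf 1-w'$ then have the required properties.

**Case 1: some node has at least $D+2$ children.** Take $D+1$ of them, $\tau_1,\dots,\tau_{D+1}$, where for a leaf we set $M_\ell(\mathbf 1)=v_\ell$. There is a linear relation $\sum_lc_lM_{\tau_l}(\mathbf 1)=0$ with $\max_l|c_l|=1$.

Let $\zeta$ equal $c_l$ on the leaves of the subtree at $\tau_l$, and zero on the remaining leaves, of which there is at least one. Every $M_\tau(\zeta)$ is zero or equals $c_lM_\tau(\mathbf 1)$ for some $l$. So (13) holds.

**Case 2: every node has at most $D+1$ children.** There are more than $(D+1)^L$ leaves, so some root-to-leaf path has at least $L$ nodes with two or more children. List the internal nodes of this path from the bottom up as $\tau_1,\dots,\tau_T$.

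Let $r_j$ be the side of $B_{\tau_j}$, and fix $x\in B_{\tau_1}$. The point $x$ lies in all these cubes. Scaling and equivalence of norms therefore give

$$|v|_{\tau_j}\asymp\|v\|_j:=\max_{|\gamma|\le m}r_j^{-|\gamma|}\bigl|v\bigl((\cdot-x)^\gamma\bigr)\bigr|.$$

Write $M_j=M_{\tau_j}(\mathbf 1)$ and $h_j=\|M_j\|_j$. Then

$$\bigl|M_j\bigl((\cdot-x)^\gamma\bigr)\bigr|\le H_{|\gamma|}(j).\tag{14}$$

Let $\mathcal L_j$ be the set of leaves below $\tau_j$. Take as runs the maximal intervals on which $\mathcal L_j$ is constant. There are at least $L$ runs. Apply Lemma 2 with $\sigma=D+2$, and discard the largest index to obtain a set $X$ of size $D+1$. The sets $\mathcal L_i$, $i\in X$, are strictly nested, and none contains all leaves.

Choose a linear relation and define $\zeta$ by

$$\sum_{i\in X}c_iM_i=0,\qquad \max_{i\in X}|c_i|=1,\qquad \zeta=\sum_{i\in X}c_i1_{\mathcal L_i}.$$

Then $\|\zeta\|_\infty\le D+1$, and each $c_i$ is a difference of two values of $\zeta$. This proves the first two conditions in (13).

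Below a node off the path, $\zeta$ is constant, so the third condition holds there. On the path,

$$M_{\tau_j}(\zeta)=V_j+\Bigl(\sum_{i\in X,\,i>j}c_i\Bigr)M_j,\qquad V_j=\sum_{i\in X,\,i\le j}c_iM_i=-\sum_{i\in X,\,i>j}c_iM_i.$$

We have $V_j=0$ unless $\min X\le j<\max X$. In that range, fix $\gamma$ with $|\gamma|=a\le m$. Use the first expression for $V_j$ if $X$ is $a$-rising, and the second if it is $a$-falling. In both cases every index $i$ that occurs satisfies $H_a(i)\le H_a(j)$. By (14),

$$\bigl|V_j\bigl((\cdot-x)^\gamma\bigr)\bigr|\le(D+1)\,r_j^ah_j.$$

Hence $\|M_{\tau_j}(\zeta)\|_j\le2(D+1)\|M_j\|_j$, which completes (13). ∎

### 8.3 Halving the Depth

Put $C_1=C_0^{N^2}$. Repeated use of Lemma 3 decomposes any nonnegative vector with at most $N^2$ nonzero entries into pieces with at most $N$, with loss factor at most $C_1$ at every node.

We show by induction on $i$ that Lemma 1 holds with the factor $C_1^i$ when $J\le2^i$. Taking $i=\lceil\log_2J\rceil$ then gives $p_0=\log_2C_1$.

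For $i=0$, the root $\tau$ is the only internal node. The polytope

$$\Bigl\{w'\ge0:\ M_\tau(w')=M_\tau(w),\ \sum_\ell w'_\ell=\sum_\ell w_\ell\Bigr\}$$

contains $w$, and its vertices have at most $D+1\le N$ nonzero entries. Write $w$ as a convex combination of vertices. The terms of this combination form a decomposition with factor $1$.

For $i\ge1$, call an internal node *upper* if it is among the first $2^{i-1}$ nodes on its path from the root, and *lower* otherwise. Apply the induction hypothesis to each maximal subtree rooted at a lower node. Regard each leaf attached to an upper node, with its weight, as a piece by itself. This gives $w=\sum_\iota w^\iota$.

Form a new cube tree from the upper nodes. It has one leaf for each piece $w^\iota$, attached where the subtree or leaf of that piece was attached, and carrying the functional $\sum_\ell w^\iota_\ell v_\ell$. With unit weights, its moment at an upper node $\tau$ is $M_\tau(w)$.

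The induction hypothesis decomposes these unit weights as $\sum_\jmath z^\jmath$. Put $\tilde w^\jmath=\sum_\iota z^\jmath_\iota w^\iota$. These vectors are nonnegative, sum to $w$, and have at most $N^2$ nonzero entries each.

At an upper node, the second application of the hypothesis gives

$$\sum_\jmath|M_\tau(\tilde w^\jmath)|_\tau\le C_1^{i-1}|M_\tau(w)|_\tau.$$

At a lower node, the triangle inequality, the identity $\sum_\jmath z^\jmath_\iota=1$ and the first application give

$$\sum_\jmath|M_\tau(\tilde w^\jmath)|_\tau\le\sum_\iota|M_\tau(w^\iota)|_\tau\le C_1^{i-1}|M_\tau(w)|_\tau.$$

Finally, decompose each $\tilde w^\jmath$ into pieces with at most $N$ nonzero entries. This costs one more factor $C_1$, which completes the induction and the proof of Lemma 1. ∎
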